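# Federated Stochastic Multi-Level Compositional Minimax Optimization without Exponential Dependence on the Number of Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated deep AUC maximization leads to a minimax problem whose primal variable passes through $K$ stochastic levels. Existing rates for this problem are called level-independent, but their constants grow exponentially in $K$ when the Lipschitz constant $C_g$ of a level exceeds one. We show that this is unavoidable for the usual gradient criterion, and avoidable for the KKT residual, which measures the error in the forward and backward passes. For a bounded loss and fixed $C_g>1$, our algorithm finds an $\epsilon$-KKT point with a leading cost of $\tilde O(\min\{C_g^{2K},\epsilon^{-2}\}/(N\epsilon^3))$ samples on each of $N$ devices. We prove a matching lower bound under mean-squared smoothness. Depth therefore raises the exponent from $3$ to $5$, and no further. For the usual criterion, the same algorithm with a final refinement uses $\tilde O(\kappa^{3/2}/(N\epsilon^3))$ samples and $\tilde O(\sqrt\kappa/\epsilon^2)$ rounds, where $\kappa$ is the condition number. The best earlier bound on the rounds is $O(\kappa/\epsilon^2)$.

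## 1. Introduction

AUC maximization is a standard way to train a classifier when the pooled data of a federated system are imbalanced. Zhang et al. (2024) proposed to evaluate the minimax AUC loss after $K$ gradient steps on the cross-entropy loss. For the resulting multi-level compositional minimax problem, their main theorem gives $O(1/(N\epsilon^4))$ samples per device and $O(1/\epsilon^3)$ communication rounds. Zhang et al. (2026) improved these bounds to $O(\kappa^{3/2}/(N\epsilon^3))$ and $O(\kappa/\epsilon^2)$.

However, Remark 4.5 of Zhang et al. (2024) points out that their rate, like its predecessors, contains a factor $\tilde C^K$. This factor matters in the application, because a gradient step on a nonconvex loss can be expansive. This raises a question: **what can be guaranteed at a cost that is not exponential in the number of levels?**

The difficulty is that an error at one level can be amplified by every later level. We avoid composing errors by treating the output of each level as a variable and each level as a constraint. In this formulation the smoothness constants do not depend on $K$. The multipliers can still be exponentially large, and we show how to cap them.

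Our contributions are as follows.

- We prove a KKT guarantee with linear speedup and no exponential factor, for every $C_g$ (Theorem 4.4). To our knowledge, it is the first such guarantee for expansive stochastic levels, even without a dual variable.
- Under the assumptions and criterion of Zhang et al. (2024), we match the best known sample complexity and reduce the best known number of rounds by a factor $\sqrt\kappa$, up to logarithms (Theorem 4.6).
- We prove that the gradient criterion requires exponentially many samples, and that the leading term of our KKT bound is optimal (Theorem 4.8).

The table lists leading terms. Its first and last rows treat $\kappa$ as a constant, and the last row assumes a bounded loss.

| Result | Criterion | Samples per device | Rounds | Exponential in $K$ |
|---|---|---|---|---|
| Zhang et al. (2024) | gradient | $1/(N\epsilon^4)$ | $1/\epsilon^3$ | yes |
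| Zhang et al. (2026) | gradient | $\kappa^{3/2}/(N\epsilon^3)$ | $\kappa/\epsilon^2$ | yes |
| Theorem 4.6 | gradient | $\kappa^{3/2}/(N\epsilon^3)$ | $\sqrt\kappa/\epsilon^2$ | yes, necessarily |
| Theorem 4.4 | KKT | $(\epsilon^{-5}+K\epsilon^{-2})/N$ | $\epsilon^{-7/2}+K$ | no |

## 2. Related Work

### 2.1. Federated Deep AUC Maximization

Ying et al. (2016) wrote the pairwise square loss as a minimax problem, and Guo et al. (2020) solved it in a distributed setting. Yuan et al. (2022) introduced compositional training, and Zhang et al. (2024) developed its federated multi-level form. Zhang & Gao (2025) obtained an $O(\kappa^{3/2}\epsilon^{-3})$ rate on one machine under a dual PL condition. The closest result to Theorem 4.6 is the federated bound of Zhang et al. (2026). M. Zhang et al. (2027) treat two levels with a merely concave dual.

### 2.2. Stochastic Compositional Optimization

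**Multi-Level Problems.** The exponent of $\epsilon$ in Yang et al. (2019) grows with $K$. Later methods removed this growth (Zhang & Xiao, 2021; Balasubramanian et al., 2022; Jiang et al., 2022; 2026). Their constants still contain products of the Lipschitz constants of the levels.

**Constrained Reformulations.** Making intermediate states into variables is known as multiple shooting (Bock & Plitt, 1984) or the method of auxiliary coordinates (Carreira-Perpiñán & Wang, 2014). Ribeiro et al. (2020) observed that it removes exponentially large smoothness constants. For deterministic problems, Lin et al. (2022) used a feasible start in place of a constraint qualification, and we borrow this idea. For stochastic constraints, Alacaoglu & Wright (2024) obtain $\tilde O(\epsilon^{-5})$ under a regularity condition whose constant can be exponentially small in our setting.

**Algorithmic Tools.** We build on prox-linear methods (Drusvyatskiy & Paquette, 2019; Zhang & Xiao, 2022) and on linearized updates of inner values (Ruszczyński, 2021). We also use tree-based variance reduction (Fang et al., 2018; Asi et al., 2021) and acceleration inside proximal minimax methods (Lin et al., 2020).

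## 3. Federated Multi-Level Compositional Minimax Optimization

### 3.1. Preliminaries

Let $g^{(k)}=\frac1N\sum_n g_n^{(k)}$ and $f=\frac1N\sum_n f_n$, where device $n$ holds $g_n^{(k)}$ and $f_n$. We consider

$$\min_x\Phi(x),\qquad \Phi=\phi\circ G,\qquad G=g^{(K)}\circ\cdots\circ g^{(1)},\qquad \phi(u)=\max_y f(u,y).\tag{1}$$

The maximizer is $y^*(u)$, and $\Phi^*=\inf\Phi>-\infty$. When the devices share their population functions, (1) is the problem of Zhang et al. (2024). This is the setting of their proof (see their Lemmas B.6, B.9 and B.10). We also allow the devices to differ, with averaging at each level.

Device $n$ draws independent samples $\xi^{(k)}$ and $\zeta$. They give unbiased estimates of $g_n^{(k)}$, of its Jacobian $J_n^{(k)}$, and of $\nabla f_n$. A sample is evaluated at no more than two points, chosen in advance. The *sample complexity* is the largest number of draws a device makes from any one of its $K+1$ distributions. In one *round*, each device exchanges with the server a logarithmic number of vectors per level. All matrix norms are operator norms.

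### 3.2. Problem Definition

The *gradient criterion* of Zhang et al. (2024) is

$$\|\nabla\Phi(x)\|^2+C_g^{2K}L_f^2\|y-y^*(G(x))\|^2\le\epsilon^2,\tag{2}$$

where $L_f$ is the smoothness constant of $f$. For $z=(z_0,\dots,z_K)$, define

$$c(z)=\big(g^{(k)}(z_{k-1})-z_k\big)_{k=1}^K,\qquad \mathcal L(z,y,\lambda)=f(z_K,y)+\langle\lambda,c(z)\rangle .$$

Problem (1) is equivalent to minimizing $\phi(z_K)$ subject to $c(z)=0$, with $x=z_0$. We write $A(z)$ for the Jacobian of $c$.

**Definition 3.1.** A pair $(z,y)$ is an *$\epsilon$-KKT point* if, for some $\lambda$,

$$\|c(z)\|\le\epsilon,\qquad\|\nabla_z\mathcal L(z,y,\lambda)\|\le\epsilon,\qquad\|\nabla_2f(z_K,y)\|\le\epsilon .$$

With $\lambda_0=0$, the blocks of $\nabla_z\mathcal L$ are $J^{(k+1)}(z_k)^\top\lambda_{k+1}-\lambda_k$ for $k<K$, and $\nabla_1f(z_K,y)-\lambda_K$. The definition thus asks for a forward pass and a backward pass, each with error at most $\epsilon$, that return a zero gradient. For fixed $K$ and $\kappa$, it implies (2) up to a constant factor (Lemma A.1).

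**Key Challenges.** First, the multipliers can be of order $C_g^K$, so an exact penalty brings the exponential factor back. Second, a penalty step gains very little. Estimating $c(z)$ accurately enough to see that gain at every step would be too expensive.

### 3.3. Algorithm

We use a Huber penalty with slope $\Lambda$ and width $w$:

$$H(r)=\max_{\|\lambda\|\le\Lambda}\Big\{\langle\lambda,r\rangle-\frac{w}{2\Lambda}\|\lambda\|^2\Big\}.$$

It is convex, nonnegative and $\Lambda$-Lipschitz, and it satisfies

$$H(0)=0,\qquad H(r)\ge\Lambda(\|r\|-w/2),\qquad\nabla H(r)=\Lambda r/\max\{w,\|r\|\}.\tag{3}$$

The server keeps $z^t$ and a surrogate $r^t$ for $c(z^t)$. The devices jointly hold an estimate $\hat A_t$ of $A(z^t)$, and they send only its products with vectors. Step $t$ uses the model

$$Q_t(d,y)=f(z_K^t+d_K,y)+H(r^t+\hat A_td)+\tfrac M2\|d\|^2.\tag{4}$$

This model is strongly convex in $d$ and strongly concave in $y$. Let $d_t(y)$ minimize $Q_t(\cdot,y)$, with value $q_t(y)$. Let $d_t^*$ minimize $\max_yQ_t(\cdot,y)$, with value $V_t=\max q_t$.

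**Algorithm 1 (lifted prox-linear descent with accelerated ascent).**

*Input:* $x_0,y_0,\epsilon,\theta,w,\Lambda$. With $L$ from Section 4, set

$$M=32L\Lambda,\qquad\rho=\epsilon/M,\qquad\alpha=L\rho/2,\qquad\tau=M\rho^2/1024.$$

1. Set $z_0^0=x_0$. For $k=1,\dots,K$, let $z_k^0$ estimate $g^{(k)}(z_{k-1}^0)$ within $\theta/\sqrt K$. Set $r^0=0$, $S=0$ and $t=0$.
2. From $y_0$, run gradient ascent to obtain $y^{-1}$ with $\phi(z_K^0)-f(z_K^0,y^{-1})\le13$.
3. Obtain $\hat A_t$ with $\|\hat A_t-A(z^t)\|\le\alpha$ by variance reduction (Lemma A.3).
4. From $y^{t-1}$, run accelerated ascent (Lemma A.5) to obtain $y^t,d^t$ with $V_t-q_t(y^t)\le\tau$ and $\|d^t-d_t(y^t)\|\le\rho/16$.
5. If $\|d^t\|\le\rho$, return $(z^t,y^t)$.
6. Set $z^{t+1}=z^t+d^t$, $r^{t+1}=r^t+\hat A_td^t$ and $S\leftarrow S+L\|d^t\|^2$.
7. If $S\ge\theta$, *reset*: replace $r^{t+1}$ by an estimate of $c(z^{t+1})$ within $\theta$, and set $S=0$.
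8. Increase $t$ and go to Step 3.

## 4. Theoretical Analysis

Fix constants $1\le C_g\le L$. The following conditions hold for all devices, levels and points.

**Assumption 4.1.** Each $g^{(k)}$ is $C_g$-Lipschitz, and $f$ is $L$-Lipschitz in its first argument. Moreover,

$$\mathbb E\|J_n^{(k)}(u;\xi)-J_n^{(k)}(u';\xi)\|^2\le L^2\|u-u'\|^2,$$

and the same inequality holds for $\nabla f_n(\cdot,\cdot\,;\zeta)$ in both arguments jointly.

**Assumption 4.2.** The estimates of $g_n^{(k)}$ and $\nabla f_n$ have variance at most $L^2$, and $\mathbb E\max_k\|J_n^{(k)}(z_{k-1};\xi^{(k)})\|^2\le L^2$.

**Assumption 4.3.** The function $f$ is $\mu$-strongly concave in $y$.

These conditions follow from Assumptions 4.1–4.3 of Zhang et al. (2024), with $L$ the maximum of one and their constants $C_g,L_g,C_f,L_f,\sigma,\delta$. Define

$$\kappa=L/\mu,\qquad\Gamma=\sum_{j=0}^{K-1}C_g^j\ \ge K .$$

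The notation $O(\cdot)$ hides a polynomial in $L$ whose degree does not depend on $K$. The notation $\tilde O(\cdot)$ also hides logarithms of $K$, $\kappa$, $1/\epsilon$, $1/p$, the dimensions, the initial gap and $\|y_0-y^*(G(x_0))\|$.

**Theorem 4.4.** *Given Assumptions 4.1–4.3, let $\epsilon,p\in(0,1)$, and let $\Delta\ge1$ satisfy*

$$\phi(z_K)-\inf\phi\le\Delta\quad\text{whenever }z_0=x_0\text{ and }\|c(z)\|\le\epsilon.\tag{5}$$

*Put $\Lambda=\min\{4L\Gamma,\Delta/\epsilon\}$. With probability at least $1-p$, Algorithm 1 with $\theta=w=\epsilon$ returns a $9\epsilon$-KKT point. Its sample complexity is*

$$\tilde O\left(\frac{(\Lambda^2+(\kappa\Lambda)^{3/2})\Delta}{N\epsilon^3}+\frac{K(\epsilon^{-2}+\kappa^2)}{N}+\frac{\sqrt\kappa\Lambda\Delta}{\epsilon^2}+\kappa K\right),$$

*and it uses $\tilde O\big(\min\{\Gamma,\epsilon^{-1/2}\}\sqrt\kappa\Lambda\Delta\epsilon^{-2}+\kappa K\big)$ rounds.*

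*Remark 4.5.* If $\phi$ is bounded, then $\Delta$ does not depend on $K$. For fixed $\kappa$ and $N\le\epsilon^{-2}$, the sample complexity is then $\tilde O((\epsilon^{-5}+K\epsilon^{-2})/N)$ at every depth. If $\phi$ is only bounded below and the levels are gradient steps of bounded length, then $\Delta=O(K)$ and the bound is polynomial in $K$. Requiring the *sum* of the levelwise residuals to be at most $\epsilon$ replaces $\epsilon$ by $\epsilon/\sqrt{K+1}$, which also costs only a polynomial factor.

**Theorem 4.6.** *Given Assumptions 4.1–4.3, let $\epsilon\le1/\kappa$. With probability at least $1-p$, Algorithm 1 followed by one refinement returns $(x,y)$ satisfying (2), using*

$$\tilde O\Big(\frac{\kappa^{3/2}}{N\epsilon^3}+\frac{\sqrt\kappa}{\epsilon^2}\Big)\text{ samples per device}\qquad\text{and}\qquad\tilde O\Big(\frac{\sqrt\kappa}{\epsilon^2}\Big)\text{ rounds}.$$

*Here the hidden factor is also polynomial in $\Gamma$ and $1+\Phi(x_0)-\Phi^*$. Condition (5) is not needed.*

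*Remark 4.7.* The speedup is linear for $N\le\kappa/\epsilon$. The guarantee also holds in expectation, as shown at the end of its proof. The acceleration uses strong concavity, and we do not claim it under a PL condition.

**Theorem 4.8.** *There are absolute constants $L,\mu,c_0>0$ such that the following holds for $C_g=2$ and $\epsilon\le c_0$. Consider any randomized algorithm that succeeds with probability at least $2/3$ on every problem satisfying Assumptions 4.1–4.3 and (5) with $\Delta=8$. Count samples over all devices.*

*(a) Finding $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ requires $\Omega(4^K\epsilon^{-2})$ samples.*

*(b) For $K\le1/(16\epsilon^2)$, finding an $\epsilon$-KKT point requires $\Omega(\min\{4^K,\epsilon^{-2}\}\epsilon^{-3})$ samples.*

*Remark 4.9.* Part (b) matches Theorem 4.4 up to logarithms for $N\le\Lambda/\epsilon$. In particular, $\epsilon^{-5}$ samples are needed already at depth $\log_2(1/\epsilon)$. The instance in (a) satisfies the almost-sure assumptions of Zhang et al. (2024). The instance in (b) uses our mean-square assumptions.

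**Proof sketch of Theorem 4.4.** The Lyapunov function is the model value $V_t$. Up to the cost of resets, it decreases by a constant times $M\|d^t\|^2$. A short step makes the backward pass and the dual gradient accurate. If $\Lambda=4L\Gamma$, the multiplier lies strictly inside its ball, which forces near-feasibility. If $\Lambda=\Delta/\epsilon$, near-feasibility holds because the penalty cannot exceed $O(\Delta)$.

**Unique Challenge.** The surrogate $r^t$ has error of order $\theta$. This changes the penalty by $\Lambda\theta$, while a step may gain only $\epsilon^2/M$. We therefore compare each model with the previous model, and never with the true penalty. The error is then charged only at resets, and the steps since the previous reset pay for it. The same comparison bounds the sum of the dual warm-start gaps, so acceleration does not increase the sample complexity.

## 5. Conclusion

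The exponential dependence on depth is necessary for the gradient criterion. For the KKT criterion, the optimal cost grows from $\epsilon^{-3}$ to $\epsilon^{-5}$, after which depth enters our bound only additively.

Several limitations remain. At large depth, a small KKT residual does not imply a small $\|\nabla\Phi\|$. Our method uses mini-batches and stores Jacobian estimates on the devices. We do not prove that its number of rounds is optimal, and we report no experiments.

## A. Appendix: Theoretical Proof

Assumptions 4.1–4.3 are in force throughout. By Jensen's inequality, $\nabla f$ and each $J^{(k)}$ are $L$-Lipschitz.

**Lemma A.1.**

*(i) The function $\phi$ is $L$-Lipschitz, $\phi+\frac L2\|\cdot\|^2$ is convex, and $\nabla\phi(u)=\nabla_1f(u,y^*(u))$ is $2\kappa L$-Lipschitz.*

*(ii) We have $\|A(z)\|\le2L$, $\|A(z)-A(z')\|\le L\|z-z'\|$ and $\|\lambda\|\le\Gamma\|A(z)^\top\lambda\|$.*

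*(iii) Let $x=z_0$, and let $\bar z$ satisfy $\bar z_0=x$ and $c(\bar z)=0$. Then $\|z-\bar z\|\le\Gamma\|c(z)\|$. For all $y$ and $\lambda$,*

$$e_y:=\|y-y^*(G(x))\|\le\kappa\big(\|\nabla_2f(z_K,y)\|+\Gamma\|c(z)\|\big),$$

$$\|\nabla\Phi(x)\|\le2L\Gamma\big(\|\nabla_z\mathcal L(z,y,\lambda)\|+L(1+\|\lambda\|)\Gamma\|c(z)\|+Le_y\big).$$

*Proof.* (i) The first two properties are preserved by maxima. The third follows from Danskin's theorem, since $y^*$ is $\kappa$-Lipschitz.

(ii) We have $(A(z)d)_k=J^{(k)}(z_{k-1})d_{k-1}-d_k$, which gives the first two bounds. If $s=A(z)^\top\lambda$, back substitution gives $\|\lambda_k\|\le\sum_{j\ge k}C_g^{j-k}\|s_j\|$. Young's convolution inequality gives the third bound.

(iii) Similarly, $\|z_k-\bar z_k\|\le\sum_{j\le k}C_g^{k-j}\|c_j(z)\|$, which bounds $\|z-\bar z\|$. Strong concavity gives $e_y\le\|\nabla_2f(\bar z_K,y)\|/\mu$, and hence the bound on $e_y$.

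Let $\bar s=\nabla_z\mathcal L(\bar z,y^*(G(x)),\lambda)$. Its norm is at most the bracket in the last display. For a unit vector $u$, let $v$ be the derivative of $\bar z$ with respect to $x$ in direction $u$. Then $A(\bar z)v=0$, so $\langle\nabla\Phi(x),u\rangle=\langle\bar s,v\rangle$. Finally, $\|v\|\le\sum_{k=0}^KC_g^k\le2L\Gamma$. □

**Lemma A.2.** *Suppose device $n$ can draw copies of $X_n$, which is either a vector of variance at most $s^2$ or a matrix with $\mathbb E\|X_n\|^2\le s^2$. Then $\frac1N\sum_n\mathbb EX_n$ can be estimated within $a$, with probability at least $1-p'$, from $O((1+s^2/(Na^2))\log(D/p'))$ draws per device. Here $D$ is the number of rows plus columns. A vector estimate takes one round. A matrix estimate is an average of locally stored matrices.*

*Proof.* For vectors we use the median-of-means rule (see Hsu & Sabato, 2016). Form $\lceil8\log(1/p')\rceil$ independent averages, each with $\lceil36s^2/(Na^2)\rceil$ draws per device. By Chebyshev's inequality, each is within $a/3$ of the mean with probability at least $3/4$. By Hoeffding's inequality, a strict majority are within $a/3$ with probability at least $1-p'$. Return an average that is within $2a/3$ of a strict majority.

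For matrices, each device draws $b$ copies and replaces those of norm above $2s^2/a$ by zero. The bias is at most $a/2$. The centered summands have norm at most $R=4s^2/a$, and their sum has matrix variance at most $v=Nbs^2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability that the sum has norm at least $h$ by $D\exp(-h^2/(2v+2Rh/3))$. At $h=Nba/2$, this is at most $D\exp(-Nba^2/(14s^2))$. □

Every call to Lemma A.2 uses fresh samples. We cap the number of calls by the bounds proved below, and take $p'$ to be $p$ divided by the cap. With probability at least $1-p$, all calls succeed. The remaining upper-bound arguments are deterministic on this event.

**Lemma A.3.** *Let $u_0,\dots,u_m$ be adaptively chosen points with path length $P=\sum_i\|u_i-u_{i-1}\|$. Either $A$ or $\nabla f$ can be estimated within $a$ at all of them, as they arrive, with $\tilde O(m+1+(1+P)/(Na^2))$ samples per device.*

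*Proof.* The only unknown part of $A$ is the block-diagonal matrix of Jacobians. Its samples have second moment at most $L^2$. Their differences at $z,z'$ have second moment at most $L^2\|z-z'\|^2$. The corresponding variance bounds hold for $\nabla f$.

Let $2^j$ exceed the cap on $m$, and let $\pi(i)$ be $i$ with its lowest nonzero binary digit cleared. If $i=0$ or $\|u_i-u_{\pi(i)}\|>1$, estimate the value at $u_i$ directly. Otherwise, estimate the difference between the two points and add it to the estimate at $u_{\pi(i)}$. Use accuracy $a/(j+1)$ each time. Every answer is a sum of at most $j+1$ estimates, so its error is at most $a$.

Query $i\ge1$ costs $\tilde O(1+\min\{1,\|u_i-u_{\pi(i)}\|^2\}/(Na^2))$. The intervals $(\pi(i),i]$ of any given length are disjoint. Hence these minima sum to at most $jP$. □

**Lemma A.4.** *Let $q$ be $\mu$-strongly concave with a $2L$-Lipschitz gradient that is available with error at most $b$. Start from a point with optimality gap $\gamma$.*

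*(a) In $O(\kappa\log(2+L\gamma/b^2))$ steps, gradient ascent reaches $\|\nabla q\|\le5b$. If it takes $m$ steps, its path length is at most $\sqrt{2m\gamma/L}$.*

*(b) Given $\bar\gamma\ge\gamma$, accelerated ascent reaches gap $16b^2/\mu$ in $O(\sqrt\kappa\log(2+\mu\bar\gamma/b^2))$ steps. Its path length is $\tilde O(\sqrt{\gamma/\mu}+b/\mu)$.*

*Proof.* Put $\ell=2L$, and write $\hat g$ for the inexact gradient.

(a) Take steps $y\leftarrow y+\hat g/\ell$ while $\|\hat g\|>4b$. Each step gains at least $\|\hat g\|^2/(8L)$. Since $\|\hat g\|\ge\frac45\|\nabla q\|$, this is at least a fraction $4/(25\kappa)$ of the gap. It is also at least $2b^2/L$. These two facts give the number of steps. The Cauchy–Schwarz inequality gives the path length.

(b) Let $s=\sqrt{\mu/\ell}$, start with $v=y$, and iterate

$$\tilde y=\frac{y+sv}{1+s},\qquad y^+=\tilde y+\frac{\hat g(\tilde y)}\ell,\qquad v^+=(1-s)v+s\tilde y+\frac s\mu\hat g(\tilde y).$$

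Let $E=\max q-q(y)+\frac\mu2\|v-\arg\max q\|^2$, so that $E_0\le2\gamma$. With an exact gradient, Nesterov's potential inequality gives $E^+\le(1-s)E$ from any state. To verify it, expand the square using $s(v-\tilde y)=\tilde y-y$. Then apply smoothness at $\tilde y$, concavity toward $y$ with weight $1-s$, and strong concavity toward the maximizer with weight $s$.

The function $\sqrt{\max q-q}$ is $\sqrt{\ell/2}$-Lipschitz. The gradient error moves $y^+$ by at most $b/\ell$ and $v^+$ by at most $sb/\mu$. It therefore changes $\sqrt{E^+}$ by at most $b/\sqrt\ell$, and

$$\sqrt{E_i}\le(1-s/2)^i\sqrt{2\gamma}+2b/\sqrt\mu .$$

This gives the final gap. We also have $\|\tilde y-y\|\le s\|v-y\|\le2\sqrt{2E/\ell}$, and hence $\|y^+-\tilde y\|\le3\sqrt{2E/\ell}+b/\ell$. Summing over $\tilde O(1/s)$ steps gives the path length. □

From now on, assume $\epsilon\le1\le\Lambda$. Let $\gamma_t=V_t-q_t(y^{t-1})$ be the warm-start gap. Put $\chi=\min\{1/w,\Gamma^2\}$ if $\Lambda=4L\Gamma$, and $\chi=1/w$ otherwise. Since $Q_t(\cdot,y)$ is $M/2$-strongly convex,

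$$\tfrac M4\|d_t^*-d_t(y)\|^2\le Q_t(d_t^*,y)-q_t(y)\le V_t-q_t(y).\tag{6}$$

In particular, Step 4 ensures $\|d^t-d_t^*\|\le\rho/8$.

**Lemma A.5.** *Let $w\le1$, and suppose a polynomial upper bound on $\gamma_t$ is known. Step 4 can be performed in $\tilde O(\sqrt{\kappa\chi})$ rounds, with $\tilde O(\sqrt\kappa)$ estimates of $\nabla f$ of accuracy $a=\sqrt{\mu\tau}/8$. The query points lie on a path from $(z_K^t,y^{t-1})$ to $(z_K^t+d_K^t,y^t)$ of length $\tilde O(\|d_t^*\|+\sqrt{(\gamma_t+\tau)/\mu})$.*

*Proof.* For a vector $g$ supported on block $K$, define

$$\mathcal P(g)=\arg\min_d\big\{\langle g,d\rangle+H(r^t+\hat A_td)+\tfrac M2\|d\|^2\big\}.$$

By duality, $\mathcal P(g)=-(g+\hat A_t^\top\lambda)/M$, where $\lambda$ maximizes

$$\langle\lambda,r^t\rangle-\frac w{2\Lambda}\|\lambda\|^2-\frac1{2M}\|g+\hat A_t^\top\lambda\|^2\quad\text{over }\|\lambda\|\le\Lambda .$$

Since $\|\hat A_t\|\le3L$, this quadratic has condition number $O(1/w)$. If $\Lambda=4L\Gamma$, then $\alpha\le1/(2\Gamma)$, and Lemma A.1(ii) gives

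$$\|\hat A_t^\top\lambda\|\ge\|\lambda\|/(2\Gamma).\tag{7}$$

So the condition number is $O(\chi)$ in all cases. Accelerated projected gradient (Nesterov, 2018, Section 2.2) then computes $\mathcal P(g)$ within $a/M$ using $\tilde O(\sqrt\chi)$ products with $\hat A_t$ and $\hat A_t^\top$. Each product takes one round and no new samples.

The map $d\mapsto\mathcal P(\nabla_1f(z_K^t+d_K,y))$ contracts by a factor $L/M\le1/32$. Its values have norm at most $1/8$, and its fixed point is $d_t(y)$. We apply it with error at most $2a/M$. After logarithmically many applications, the distance to $d_t(y)$ is at most $4a/M$. The path length is $O(e)+\tilde O(a/M)$, where $e$ is the initial distance. One more query gives

$$\nabla q_t(y)=\nabla_2f(z_K^t+d_t(y)_K,y)$$

with error at most $b=2a$.

The map $d_t(\cdot)$ is Lipschitz with constant $L/(M-L)\le1$. Thus $q_t$ is $2L$-smooth, and it is $\mu$-strongly concave. Lemma A.4(b) reaches gap $16b^2/\mu=\tau$ along a dual path of length $\tilde O(\sqrt{(\gamma_t+\tau)/\mu})$. A last fixed-point computation gives $d^t$, since $4a/M\le\rho/16$.

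Start the first fixed-point computation at zero, so that $e\le\|d_t^*\|+2\sqrt{\gamma_t/M}$ by (6). Start each later one at the previous answer, so that $e$ is at most $4a/M$ plus the change in $y$. Summing proves the path bound. □

**Lemma A.6.** *Suppose $\epsilon^2\le\theta\le1$, $w\le\theta$, $\Delta\ge\max\{1,\Lambda\theta\}$, and*

$$\phi(z_K)+\tfrac\Lambda2\|c(z)\|\ge\phi(z_K^0)-\Delta\quad\text{for all }z.\tag{8}$$

*Then every iteration satisfies $\|c(z^t)-r^t\|\le2\theta$, $\sum_{s\le t}\gamma_s=O(\Delta)$, and*

$$\frac M4\sum_{s<t}\|d^s\|^2+\frac\Lambda2\|r^t+\hat A_td_t^*\|\le3\Delta.\tag{9}$$

*Proof.* We argue by induction, assuming that Step 4 met its specification at all earlier iterations. The resulting bound on $\gamma_t$ is what Lemma A.5 needs at iteration $t$. For a nonterminal step, write

$$\delta_t=\|d^t\|>\rho,\qquad R_t=\|r^{t+1}-r^t-\hat A_td^t\|.$$

*Drift.* Step 6 increases $\|c(z)-r\|$ by at most $\alpha\delta_t+L\delta_t^2/2\le L\delta_t^2$. Hence this error is at most $\theta+S$, and it is at most $2\theta$ after Step 7. At a reset, $R_t\le2\theta+S\le3S$. Otherwise $R_t=0$. Therefore

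$$\Lambda\sum_{s<t}R_s\le\frac{3M}{32}\sum_{s<t}\delta_s^2.\tag{10}$$

*Comparison of models.* We have $\|\hat A_{t+1}-\hat A_t\|\le2\alpha+L\delta_t\le2L\delta_t$. Since $H$ is $\Lambda$-Lipschitz, for all $d$ and $y$,

$$\Big|Q_{t+1}(d,y)-\tfrac M2\|d\|^2-Q_t(d^t+d,y)+\tfrac M2\|d^t+d\|^2\Big|\le\tfrac M{16}\delta_t\|d\|+\Lambda R_t.\tag{11}$$

Take $d=d_t^*-d^t$ and maximize over $y$. Since $\|d\|\le\delta_t/8$ and $\|d_t^*\|\ge7\delta_t/8$,

$$V_{t+1}\le V_t-\tfrac{47}{128}M\delta_t^2+\Lambda R_t .$$

Summing, and using (10) and $V_0\le\phi(z_K^0)$, we obtain

$$V_t\le\phi(z_K^0)-\frac M4\sum_{s<t}\delta_s^2.\tag{12}$$

*Lower bound.* Put $\tilde r=r^t+\hat A_td_t^*$. Since $\alpha\|d_t^*\|\le\frac L2\|d_t^*\|^2+L\rho^2/8$ and $L\rho^2\le\theta$,

$$\|c(z^t+d_t^*)\|\le\|\tilde r\|+3\theta+L\|d_t^*\|^2 .$$

Applying (8) at $z^t+d_t^*$, together with (3) and $M\ge L\Lambda$, gives

$$V_t\ge\phi(z_K^0)-\Delta+\tfrac\Lambda2\|\tilde r\|-2\Lambda\theta .$$

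With (12) and $\Lambda\theta\le\Delta$, this proves (9).

*Warm starts.* Strong convexity and Step 4 give

$$Q_t(d^t+d,y^t)\ge V_t-\tau+\tfrac M4\|d+d^t-d_t(y^t)\|^2\ge V_t-2\tau+\tfrac M8\|d\|^2 .$$

Substituting into (11),

$$Q_{t+1}(d,y^t)\ge V_t-2\tau-\tfrac M2\delta_t^2+\tfrac M8\|d\|^2-\tfrac{17}{16}M\delta_t\|d\|-\Lambda R_t\ge V_t-3M\delta_t^2-\Lambda R_t .$$

Since $V_{t+1}\le V_t+\Lambda R_t$, we get $\gamma_{t+1}\le3M\delta_t^2+2\Lambda R_t$. Step 2 gives $\gamma_0\le13+L^2/(2M)$. Now (9) and (10) show that the gaps sum to $O(\Delta)$. □

**Lemma A.7.** *Under the conditions of Lemma A.6, Algorithm 1 stops at an iteration $T\le12M\Delta/\epsilon^2$. It uses $\tilde O(\sqrt{\kappa\chi}\,\Lambda\Delta/\epsilon^2+\kappa K)$ rounds, and its sample complexity is*

$$\tilde O\left(\frac{(\Lambda^2+(\kappa\Lambda)^{3/2})\Delta}{N\epsilon^3}+\frac{K\Delta}{N\Lambda\theta^3}+\frac{K\kappa^2}N+\frac{\sqrt\kappa\Lambda\Delta}{\epsilon^2}+\kappa K\right).$$

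*Proof.* Every nonterminal step is longer than $\rho$. So (9) gives the bound on $T$, and also $\sum_{t<T}\|d^t\|\le12\Delta/\epsilon$. There are four costs.

*Jacobians.* Lemma A.3 with accuracy $\alpha=\epsilon/(64\Lambda)$ gives $\tilde O(T+1+\Lambda^2\Delta/(N\epsilon^3))$ samples.

*Values.* By (9), there are at most $\min\{T,\Delta/(\Lambda\theta)\}$ resets. A sample of $c(z)$ has variance at most $KL^2$, so a reset costs $\tilde O(1+K/(N\theta^2))$ samples. Step 1 costs the same per level and takes $K$ rounds.

*Outer gradients.* By Lemmas A.5 and A.6 and the Cauchy–Schwarz inequality, the total query path has length

$$\tilde O\Big(\Delta/\epsilon+\sqrt{(T+1)\big(\Delta+(T+1)\tau\big)/\mu}\Big)=\tilde O(\Delta\sqrt{\kappa\Lambda}/\epsilon).$$

Also $a^{-2}=O(\kappa\Lambda/\epsilon^2)$. One application of Lemma A.3 to the whole run gives $\tilde O((T+1)\sqrt\kappa+(\kappa\Lambda)^{3/2}\Delta/(N\epsilon^3))$ samples.

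*Step 2.* Use Lemma A.4(a) with $b=\sqrt\mu$, which ends with gap at most $25/2$. The initial distance to $y^*(z_K^0)$ is at most $\|y_0-y^*(G(x_0))\|+\kappa\Gamma$, and $\log\Gamma=O(K)$. So there are $\tilde O(\kappa K)$ steps. Each takes one round and $\tilde O(1+\kappa/N)$ samples.

Adding these costs, and the rounds from Lemma A.5, proves the lemma. □

We can now prove the three theorems.

### Proof of Theorem 4.4

Step 1 gives $\|c(z^0)\|\le\epsilon$, so (5) implies (8). Thus Lemmas A.6 and A.7 apply.

At termination, let $d^\circ=d_T(y^T)$ and $\lambda=\nabla H(r^T+\hat A_Td^\circ)$. Then $\|d^\circ\|\le17\rho/16$ and $\|\lambda\|\le\Lambda$. The optimality condition for $d^\circ$ gives

$$\|\nabla_z\mathcal L(z^T,y^T,\lambda)\|\le(M+L)\|d^\circ\|+\alpha\Lambda\le2\epsilon .$$

Since $q_T$ is $2L$-smooth and has gap at most $\tau$ at $y^T$,

$$\|\nabla_2f(z_K^T,y^T)\|\le\sqrt{4L\tau}+L\|d^\circ\|\le\epsilon .$$

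It remains to check feasibility.

- If $\Lambda=\Delta/\epsilon$, then (9) gives $\|r^T+\hat A_Td_T^*\|\le6\epsilon$.
- If $\Lambda=4L\Gamma$, then Lemma A.1(ii) gives $\|\lambda\|\le\Gamma(L+2\epsilon)<\Lambda$. By (3), $\|r^T+\hat A_Td^\circ\|\le\epsilon$.

In both cases $\|r^T\|\le6\epsilon+6L\rho\le7\epsilon$, so $\|c(z^T)\|\le9\epsilon$.

For the costs, $\Gamma\ge K$ gives $K\Delta/(\Lambda\epsilon^3)\le\Delta/\epsilon^3+K/\epsilon^2$. Also $\chi=O(\min\{\Gamma^2,1/\epsilon\})$ in both cases, because $\Lambda=\Delta/\epsilon$ implies $1/\epsilon\le4L\Gamma$. Lemma A.7 now gives the stated bounds. □

### Proof of Theorem 4.6

In this proof, hidden factors are also polynomial in $\Gamma$ and $1+\Phi(x_0)-\Phi^*$. It suffices to bound $\|\nabla\Phi\|$ and $e_y$ by $O(\epsilon)$ when $\epsilon$ is below the reciprocal of such a factor. Rescaling $\epsilon$ then gives (2).

Run Algorithm 1 with

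$$\Lambda=4L\Gamma,\qquad\theta=\epsilon/\sqrt\kappa,\qquad w=\epsilon^2 .$$

By Lemma A.1, $|\phi(z_K)-\Phi(z_0)|\le L\Gamma\|c(z)\|$. Hence (8) holds with $\Delta=\Phi(x_0)-\Phi^*+\Lambda$. Since $\chi\le\Gamma^2$, $K\le\Gamma$ and $\kappa\le1/\epsilon$, Lemma A.7 gives the claimed costs. At termination, $\|d_T^*\|\le2\rho$. We drop the index $T$ below.

*Refinement.* Put $b=\epsilon/\kappa$, and let $r'$ estimate $c(z)$ within $b$. Then $e=r'-r$ satisfies $\|e\|\le3\theta$. Use primes for the model (4) with $r'$ in place of $r$. Let $m'(d)=\max_yQ'(d,y)$, with minimizer $d^{\prime*}$.

We first show that $\|d^{\prime*}\|=O(\epsilon)$. Define

$$U(d)=\phi(z_K+d_K)+\tfrac M2\|d\|^2,\qquad\lambda^*=\nabla H(r+\hat Ad^*).$$

Then $\nabla U(d^*)=-\hat A^\top\lambda^*$. By (7), there is $v$ with $\hat Av=e$ and $\|v\|\le2\Gamma\|e\|$. Smoothness of $U$ gives

$$m'(d^*-v)\le V+\langle\lambda^*,e\rangle+(\kappa L+M/2)\|v\|^2 .$$

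Strong convexity of $U$ and convexity of $H$ give, for every $d$,

$$m'(d)\ge V+\langle\lambda^*,e\rangle+\tfrac M4\|d-d^*\|^2 .$$

Hence $\|d^{\prime*}-d^*\|=O(\sqrt\kappa\theta)=O(\epsilon)$.

Now apply Lemma A.4(a) to $q'$, starting from the last dual iterate. Compute gradients as in Lemma A.5, with $a=b/2$. The initial gap is at most $\tau+2\Lambda\|e\|=O(\theta)$. There are therefore $\tilde O(\kappa)$ steps, and the query path has length $\tilde O(1+\sqrt{\kappa\theta}+\kappa b)=\tilde O(1)$. By Lemmas A.2 and A.3, the refinement costs $\tilde O(\kappa)$ rounds and $\tilde O(\kappa+\kappa^2/(N\epsilon^2))$ samples. Both are within the claimed bounds.

*Accuracy.* The result $\hat y$ satisfies $\|\nabla q'(\hat y)\|\le5b$, so it is within $O(\epsilon)$ of the maximizer of $q'$. Hence $d^\circ=d'(\hat y)$ has norm $O(\epsilon)$. Put $z^\circ=z+d^\circ$ and $\lambda=\nabla H(r'+\hat Ad^\circ)$. The optimality condition gives

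$$\|\nabla_z\mathcal L(z^\circ,\hat y,\lambda)\|\le M\|d^\circ\|+\Lambda(\alpha+L\|d^\circ\|)=O(\epsilon).$$

For small $\epsilon$, Lemma A.1(ii) yields $\|\lambda\|<\Lambda$. By (3),

$$\|c(z^\circ)\|\le b+w+\alpha\|d^\circ\|+\tfrac L2\|d^\circ\|^2=O(\epsilon/\kappa).$$

Also $\|\nabla_2f(z_K^\circ,\hat y)\|\le5\epsilon/\kappa$. The computed approximation $\hat z$ of $z^\circ$ has error $O(\epsilon/\kappa)$, so these three bounds keep their orders at $\hat z$. Lemma A.1(iii) completes the proof for the output $(\hat z_0,\hat y)$.

*Expectation.* On the success event, the output lies within a known polynomial distance of $(x_0,y_0)$. Return $(x_0,y_0)$ whenever this distance or a cost bound is exceeded. The left side of (2) is then always polynomially bounded, so a polynomially small $p$ gives (2) in expectation. □

### Proof of Theorem 4.8

All devices have the same distributions, so we may list their draws in one sequence. Take $x_0=0$.

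**(a)** Use scalar levels $g^{(k)}(u)=2u$, and let

$$f(u,y;\zeta)=\cos(u-\zeta)-y^2/2,\qquad\zeta\sim\mathcal N(\nu,1).$$

Then $\phi(u)=e^{-1/2}\cos(u-\nu)$, so (5) holds. If $|\Phi'(x)|\le\epsilon$, then $2^Kx-\nu$ is within $2.6\,\epsilon2^{-K}$ of $\pi\mathbb Z$. For $\epsilon\le1/4$, the solution sets for $\nu=0$ and $\nu=6\epsilon2^{-K}$ are disjoint.

A successful algorithm with $m$ samples therefore distinguishes two laws, whose total variation distance must be at least $1/3$. Their KL divergence is $18m\epsilon^24^{-K}$. Pinsker's inequality gives $m\ge4^K/(81\epsilon^2)$.

**(b)** We use the construction of Arjevani et al. (2023, Section 4). There is an absolute constant $C$ such that, for every integer $T\ge4$ and $\beta\in(0,1)$, there is a random function $F$ on a Euclidean space with these properties:

1. $F(x)=F_0(x)+\|x\|^2/10$, with $\|\nabla F_0\|\le C\sqrt T$ and $F(0)-\inf F\le CT$.
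2. $F$ has an unbiased gradient oracle whose variance and squared mean-square Lipschitz constant are at most $C/\beta$.
3. Consider any randomized algorithm that receives exact values and these gradients at two points per sample. With probability at least $1/2$, every point it queries in its first $T/(4\beta)$ draws has $\|\nabla F\|\ge1/2$.

Outside the ball of radius $5(C\sqrt T+1)$, continue the quadratic term linearly in $\|x\|$. There, the radial derivative of the modified $F$ is at least one. The modification is a known smooth function, so the gap bound and property 3 are preserved, and property 2 holds with a larger constant. The modified $F$ is $O(\sqrt T)$-Lipschitz.

Let $B=2^j$ be the largest power of two that is at most $\min\{2^{K-1},1/\epsilon\}$. Set

$$\eta=5\epsilon/B,\qquad\beta=\eta^2,\qquad T=\lfloor1/(5C\epsilon)\rfloor,\qquad h=\eta(F-F(0)).$$

Then $Bh\ge-1$. For small $\epsilon$, the function $h$ is $2$-Lipschitz, and its oracle satisfies Assumptions 4.1 and 4.2 with an absolute constant $L$.

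Let $g^{(1)}=h$. Let the next $j$ levels be $u\mapsto2u$, and let the remaining levels be the identity. Take $f(u,y)=\psi(u)-y^2/2$, where $\psi(-5)=0$ and $\psi'(u)=\min\{1,\max\{0,u+5\}\}$.

If $\|c(z)\|\le\epsilon$, then

$$|z_K-Bh(z_0)|\le2B\epsilon+\sqrt K\epsilon\le3 .$$

This proves (5) with $\Delta=8$. It also shows that every $\epsilon$-KKT point has $z_K\ge-4$, and hence $\psi'(z_K)=1$.

At such a point, blocks $j+1,\dots,K$ of $\nabla_z\mathcal L$ give $\lambda_{j+1}\ge1-\sqrt K\epsilon\ge3/4$. Blocks $1,\dots,j$ give $\lambda_k\ge2\lambda_{k+1}-\epsilon$, so $\lambda_1\ge B(3/4-\epsilon)\ge B/2$. Block $0$ gives $\lambda_1\|\nabla h(z_0)\|\le\epsilon$. Therefore

$$\|\nabla F(z_0)\|\le2/5<1/2 .$$

Treat the output as one more query. By property 3, success with probability $2/3$ requires

$$\Omega(T/\beta)=\Omega(B^2\epsilon^{-3})=\Omega\big(\min\{4^K,\epsilon^{-2}\}\,\epsilon^{-3}\big)$$

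samples. □

The same proof with $\psi(u)=u$ and $B=2^{K-1}$ gives $\Omega(4^K\epsilon^{-3})$ at every depth, although $\Phi(x_0)-\Phi^*\le1$. So the quantity $\Delta$ in (5) cannot be replaced by $\Phi(x_0)-\Phi^*$ in Theorem 4.4.
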